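# Line Search for Affine–Separable Averaged Iteration: A Linear Residual Rate Independent of the Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for quadratic programs, monotone complementarity problems and network flows are averaged iterations of a map $S=S_2S_1$ on $\mathbb R^n$, where $S_1x=Fx+h$, the map $S_2$ acts on each coordinate separately, and both are nonexpansive. Such iterations can stall for arbitrarily long with $F$ fixed. We give a line search that removes these stalls. If $S$ has a fixed point, every iteration reduces the residual by a factor $\rho<1$ that depends only on $F$ and the nominal step length, and this factor is attained in examples. If $S$ has no fixed point, the residual converges linearly to the infimal displacement vector. If $S_2$ is piecewise linear, and its slopes and $F$ are rational, a second line search gives exact termination after a number of iterations that is bounded independently of all other data. The results assume exact arithmetic and exact solution of scalar problems. The first line search costs $O(n^4)$ operations per iteration in general. On solvable network problems it costs $O(n^2)$ operations and no evaluation of $F$.

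## 1 Introduction

Forward-backward splitting, Douglas-Rachford splitting and the alternating direction method of multipliers (ADMM) can spend many iterations moving at nearly constant speed, with no visible decrease of the residual. On linear and quadratic programs, these and related methods do converge linearly [4, 5, 6]. But the rate depends on all problem data, and it can be arbitrarily poor for a fixed matrix. For general convex objectives, convergence can be sublinear.

Giselsson, Fält and Boyd [1] proposed a line search for such methods. They consider the averaged iteration
$$x^{k+1}=x^k+\bar\alpha\, r(x^k),\qquad r(x)=Sx-x, \tag{1}$$
where $S$ is nonexpansive and $\bar\alpha\in(0,1)$ is the nominal step length. A longer step $\alpha$ is accepted if
$$\|r(x^k+\alpha r(x^k))\|\le(1-\epsilon)\|r(x^k+\bar\alpha r(x^k))\|. \tag{2}$$
They show that the search is inexpensive when $S=S_2S_1$ with $S_1$ affine and $S_2$ cheap, and they point out that other directions can be searched too. Their analysis retains the guarantees of (1), so it gives a linear rate only for contractive $S$. Later line searches include [2, 3], where the linear rates in [3] assume metric subregularity. This leaves open whether a line search can provably remove the slow phases.

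We show that it can when the cheap operator is separable. Throughout the paper,
$$S=S_2S_1,\qquad S_1x=Fx+h,\quad \|F\|\le1,\qquad (S_2y)_i=\phi_i(y_i), \tag{3}$$
where each $\phi_i:\mathbb R\to\mathbb R$ is 1-Lipschitz and $\|\cdot\|$ is the Euclidean or spectral norm. We assume no symmetry of $F$, no smoothness and no error bound.

To describe the rate, replace $S_2$ by a diagonal matrix of signs. This turns (1) into one of $2^n$ linear iterations. Some are contractions, and the others have a direction in which they do not contract. Let $\rho<1$ be the largest contraction factor among those of the first kind. Our line search reduces the residual by the factor $\rho$ in every iteration, for every $h$ and $S_2$ for which a fixed point exists. The distance to the solution does not enter, not even through a logarithm.

Without a fixed point, the residual converges linearly to the infimal displacement vector. For general $S$, this convergence is proved without a rate in [1] and with sublinear rates in [7]. For piecewise linear $S_2$, with rational slopes and rational $F$, we also obtain finite termination. In particular, Douglas-Rachford splitting with line search solves totally unimodular linear programs exactly, in a number of iterations that is polynomial in the dimensions alone.

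The closest earlier rate bounds concern linear programs. Hinder's bound [8] for a restarted primal-dual method on totally unimodular programs grows linearly with the costs and the right-hand side. Cole, Hertrich, Tao and Végh [9] combine a fast gradient method with variable fixing. Their bound is polynomial in the dimensions and a condition number of the matrix, and cubic in the logarithm of data size over accuracy. Fujishige, Kitahara and Végh [10] prove a termination bound depending only on the matrix for box-constrained least squares, which does not cover linear objectives.

Our method borrows from combinatorial optimization. Reducing one violation without increasing another is the principle of Minty's algorithm [11, 12]. Alternating such moves with a short step resembles the cancel-and-tighten method [13, 14]. Geometric rates independent of the costs are known for that method, and for circuit augmentation in linear programming [15]. We know of no earlier rate of this kind for a splitting method, or for the class (3), whose members need not come from an objective function.

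The results have limits. They concern residuals, and they assume exact arithmetic. For an unstructured $F$, the factor $\rho$ can be very close to one, and the search directions need linear algebra, which [9] avoids. We do not claim a faster algorithm for linear programming than those in [16, 17, 18].

Section 2 states the method and the convergence results, and Section 3 treats its cost. Section 4 bounds $\rho$ for some standard algorithms. Section 5 gives variations. Section 6 shows by example that searching along the residual is not enough.

## 2 The line search method

### 2.1 Search directions

We write $|u|$ for the entrywise absolute value of $u$. A vector $d$ *conforms* to $r$ if $d_ir_i>0$ whenever $d_i\ne0$. It is *admissible* for $r$ if it conforms to $r$ and
$$|Fd|=|d|.$$
Along an admissible direction, the entries of the residual decouple and move toward zero.

**Lemma 1.** *Let $d$ be admissible for $r(x)$.*

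(i) *The function $\alpha\mapsto d_ir_i(x+\alpha d)$ is nonincreasing. If $d_i=0$, then $r_i(x+\alpha d)$ is constant.*

(ii) *For every $z\in\mathbb R^n$, we have $d^Tr(x+\alpha d)\le d^Tr(z)$ for all sufficiently large $\alpha$.*

A *sign matrix* is a diagonal matrix $\Sigma$ with diagonal entries $\pm1$. We call it *regular* if $\Sigma-F$ is invertible. Define
$$T_\Sigma=(1-\bar\alpha)I+\bar\alpha\Sigma F,\qquad \rho=\max\{\|T_\Sigma\| : \Sigma\text{ is regular}\}. \tag{4}$$
A regular sign matrix always exists, and $\Sigma$ is regular exactly when $\|T_\Sigma\|<1$; see Appendix A.2. Hence $\rho<1$. The method does not need to know $\rho$.

The following *filter* turns a vector $r$ into an admissible direction.

1. Choose a sign matrix $\Sigma$ with $\Sigma_{ii}r_i(Fr)_i\ge0$ for all $i$, and set $u:=r$.
2. Let $w$ be the orthogonal projection of $u$ onto $\{w: Fw=\Sigma w,\ w_i=0\text{ whenever }u_i=0\}$.
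3. Let $t$ be the largest number in $[0,1]$ for which $u+t(w-u)$ conforms to $r$. Set $u:=u+t(w-u)$.
4. If $t<1$, return to step 2. Otherwise output $d:=u$.

**Lemma 2.** *For every $r\in\mathbb R^n$, the filter stops after at most $n+1$ passes. Its output $d$ is admissible for $r$, satisfies $\|d\|\le\|r\|$, and*
$$\big\|(1-\bar\alpha)|r|+\bar\alpha|Fr|\big\|^2\le\|r\|^2-(1-\rho^2)\|r-d\|^2. \tag{5}$$

The left side of (5) bounds the squared residual after a nominal step. So a nominal step can be slow only when the residual is close to an admissible direction.

### 2.2 Line search rule

At a point $x$, let $d$ be the filter output for $r(x)$. Given a tolerance $\delta\ge0$, choose the step length as follows.

(a) If $r_i(x+\alpha d)=0$ for some $\alpha>0$ and some $i$ with $d_i\neq0$, take the smallest such $\alpha$.

(b) Otherwise, by Lemma 1, $r(x+\alpha d)$ has a limit $r^\infty$ as $\alpha\to\infty$. Take the smallest $\alpha\ge0$ with $\|r(x+\alpha d)-r^\infty\|_\infty\le\delta$.

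A *sweep* repeats the update $x:=x+\alpha d$, with a new direction each time, until the rule returns $\alpha=0$. This happens in particular when $d=0$. One iteration is
$$\tilde x^k:=\text{result of a sweep from }x^k\text{ with tolerance }\delta_k,\qquad x^{k+1}:=\tilde x^k+\bar\alpha\, r(\tilde x^k). \tag{6}$$
We allow $\delta_k=0$ if $S$ has a fixed point or $S_2$ is piecewise linear, which always means with finitely many pieces. Otherwise we require $\delta_k>0$.

### 2.3 Convergence analysis

Write $r^k=r(x^k)$. The proofs for this section are in Appendix A.

**Theorem 1.** *Suppose that $S$ satisfies (3) and has a fixed point. Then every sweep makes at most $n$ moves, and the iteration (6) satisfies*
$$\|r^{k+1}\|\le\rho\|r^k\|$$
*for all $k$.*

So $\lceil\log(1/\varepsilon)/(1-\rho)\rceil$ iterations reduce the residual by the factor $\varepsilon$, from any starting point.

**Remark 1.** The factor $\rho$ is attained. If $\|F\|<1$, every admissible direction is zero. Equality then holds for $k=0$ if $S_2$ is a maximizer $\Sigma$ in (4) and $r^0$ is a leading right singular vector of $T_\Sigma$. For a case with $\|F\|=1$, let $F$ be a plane rotation by an angle in $(0,\pi/2)$. The regular sign matrices are $\pm I$, and $T_I$ is $\rho$ times a rotation. Equality holds for $k=0$ if $S_2=I$ and both $r^0$ and $Fr^0$ have positive entries.

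We next drop the assumption that a fixed point exists. The closure of the range of $r$ is convex [19]. Its element $v$ of least norm is the infimal displacement vector, and $c=\|v\|=\inf_x\|r(x)\|$.

**Theorem 2.** *Suppose that $S$ satisfies (3). Then every sweep makes at most $2n$ moves, and the iteration (6) satisfies*
$$\|r^{k+1}\|^2-c^2\le\rho^2(\|r^k\|^2-c^2)+2\sqrt n\,\delta_k\|r^0\|. \tag{7}$$
*If $S_2$ is piecewise linear and all $\delta_k=0$, then $\|r^k-v\|\le\rho^k\|r^0\|$. For general $S_2$, the choice $\delta_k=4^{-k-1}\|r^0\|/\sqrt n$ gives*
$$\|r^k-v\|\le2\max\{\rho,2^{-1/2}\}^k\|r^0\|.$$

This covers infeasible and unbounded problems, as well as problems where $c=0$ is not attained. By Lemma 1(ii), any occurrence of case (b) with $d\ne0$ certifies that there is no fixed point.

### 2.4 Finite termination

Let $S_2$ be piecewise linear. We add a second line search, modeled on the minor cycles in [10, 20].

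At a point $x$, let $y=Fx+h$, and let $J$ contain the indices for which $y_i$ is a breakpoint of $\phi_i$. For each $i$, choose a piece of $\phi_i$ that contains $y_i$, and collect the slopes in a diagonal matrix $D$. Let $d$ solve
$$\text{minimize }\|r(x)-(I-DF)d\|\quad\text{subject to }(Fd)_J=0. \tag{8}$$
Move along $d$ until $\alpha=1$ or another entry of $y$ reaches a breakpoint. If $\alpha<1$, repeat from the new point. We call these moves *face searches*. They do not increase the residual norm. There are at most $n+1$ of them, since each one except the last enlarges $J$.

**Theorem 3.** *Suppose that $S$ satisfies (3) and that the $\phi_i$ are piecewise linear with $N$ pieces in total. Suppose that their slopes and the entries of $F$ are rational with common denominator $\nu$. Run (6) with $\delta_k=0$ and with face searches after each nominal step. Then $r^k=v$ for some*
$$k=O\!\left(\frac{nN^2\log(2N\nu)}{1-\rho}\right).$$
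*The constant is absolute. The vectors $h$ and $x^0$, and the breakpoints and intercepts of the $\phi_i$, may be arbitrary real data.*

So the method reaches an exact fixed point if there is one, and the exact infimal displacement vector otherwise.

## 3 Computational cost

**Step lengths.** No evaluation of $F$ is needed along a search ray, since $Fd=\Sigma d$. During a sweep, each pair $(x_i,y_i)$ with $y=Fx+h$ stays on one half-line; see Appendix A.3. We therefore solve one scalar problem per coordinate and sweep. It finds the first zero of $r_i$ on that half-line or, if there is none, the first point where $r_i$ is within $\delta$ of its limit. We assume that these problems are solved exactly. For piecewise linear $\phi_i$, a scan of the pieces suffices. Each step length is then a ratio test.

**General matrices.** Suppose that $F$ is stored. The first projection matrix $W$ in the filter costs $O(n^3)$ operations. A new constraint $w_i=0$ replaces $W$ by $W-We_ie_i^TW/W_{ii}$, or leaves it unchanged if $W_{ii}=0$. So a filter call costs $O(n^3)$ operations, and an iteration costs $O(n^4)$ in addition to the scalar problems. The same bound holds with face searches. This is far more than a nominal step, but it does not depend on the data or the accuracy.

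**Other admissible directions.** Suppose that a fixed point exists. A sweep may then use any nonzero admissible directions, provided that it continues until none is left. The filter would return zero at that point, so the proof of Theorem 1 is unchanged. Section 4.2 uses this to replace the filter by a graph search.

## 4 Optimization algorithms

In this section, $g(x)=\sum_ig_i(x_i)$ with each $g_i$ proper, closed and convex. Both $\mathrm{prox}_{\gamma g}$ and $2\,\mathrm{prox}_{\gamma g}-I$ are then separable and nonexpansive. The bounds (9) and (10) are proved in Appendix B.

### 4.1 Forward-backward splitting

Consider the problem of minimizing $\frac12x^TPx+q^Tx+g(x)$, where $P\neq0$ is positive semidefinite. Let
$$Sx=\mathrm{prox}_{\gamma g}(x-\gamma(Px+q)),\qquad 0<\gamma\le1/\|P\|,\qquad\bar\alpha=\tfrac12,$$
so that $F=I-\gamma P$. Let $\lambda$ be the smallest eigenvalue of any nonsingular principal submatrix of $P$. Then
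$$\rho^2\le1-\gamma\lambda/7. \tag{9}$$
Up to a constant, this is the usual rate for a strongly convex problem with modulus $\lambda$. Here it holds for singular $P$, uniformly in $q$ and $g$.

### 4.2 Douglas-Rachford splitting and ADMM

Let $f$ be a convex quadratic function restricted to a nonempty set $\{x:Ax=b\}$. Douglas-Rachford splitting for $f+g$, or equivalently ADMM, uses
$$S=(2\,\mathrm{prox}_{\gamma g}-I)(2\,\mathrm{prox}_{\gamma f}-I).$$
This has the form (3). The factor $\rho$ depends only on $A$, the Hessian of $f$, $\gamma$ and $\bar\alpha$.

**Linear constraints.** Let $f$ be the indicator function of $\{x:Ax=b\}$, where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. Then $F=2\Pi-I$, where $\Pi$ projects onto $\ker A$. Let $\bar\chi=\max_B\|A_B^{-1}A\|$, with the maximum over all bases $B$, be the condition number used in [17]. Then
$$\rho^2\le1-4\bar\alpha(1-\bar\alpha)/\bar\chi^2 \tag{10}$$
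for every $\gamma>0$.

**Totally unimodular programs.** If $A$ is totally unimodular, the entries of $A_B^{-1}A$ lie in $\{0,\pm1\}$. Hence $\bar\chi^2\le1+m(n-m)\le mn$, and $\bar\alpha=\frac12$ gives $\rho^2\le1-1/(mn)$.

For a linear program with bounds on the variables, each $\phi_i$ has at most three pieces, with slopes $\pm1$. We can take $\nu=\det(AA^T)$, which is at most $2^n$ by the Cauchy–Binet formula. Theorem 3 gives exact termination after $O(mn^5)$ iterations, for all real costs, bounds and right-hand sides.

**Networks.** Let $A$ be the incidence matrix of a connected graph with $m+1$ nodes and $n$ arcs, with one row removed. The condition $|Fd|=|d|$ says that $\Pi d$ and $(I-\Pi)d$ have disjoint supports. The first is a circulation and the second is a vector of potential differences. So a nonzero admissible direction exists exactly when some cycle or some cut conforms to $r$.

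Orient each arc with $r_i\neq0$ according to the sign of $r_i$. A conforming cycle is a directed cycle of these arcs. A conforming cut exists exactly when the graph is not strongly connected after the remaining arcs are added in both directions. A graph search finds either one in $O(n)$ operations, and $Fd=\pm d$ is then known.

If a fixed point exists, an iteration thus costs one evaluation of $F$, at most $n$ scalar problems and $O(n^2)$ further operations. With $\bar\alpha=\frac12$, at most $\lceil2mn\log(1/\varepsilon)\rceil$ iterations reduce the residual by the factor $\varepsilon$, for arbitrary convex arc costs. All evaluations of $F$ use the same factorization of $AA^T$.

### 4.3 Other algorithms

Consider the inclusion $0\in Mx+q+\partial g(x)$, where $M+M^T$ is positive semidefinite. It includes monotone linear complementarity problems and bilinear saddle-point problems with separable terms. Douglas-Rachford splitting has the form (3) with $F=(I-\gamma M)(I+\gamma M)^{-1}$. Theorems 1 and 2 give rates that are independent of $q$ and $g$.

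## 5 Line search variations

**Line search activation.** Suppose that a fixed point exists, and choose $\theta\in(0,1)$. We may try the nominal step first and keep it if it reduces the residual by the factor $\theta$. Otherwise we perform (6). By Theorem 1, every iteration then reduces the residual by the factor $\max\{\theta,\rho\}$.

**Directions from evaluations of $F$.** Admissible directions can also be approximated without storing $F$. Given $r$, let $u^0=r$ and
$$u_i^{j+1}=\operatorname{sign}(r_i)\big((1-\bar\alpha)|u^j_i|+\bar\alpha|(Fu^j)_i|\big), \tag{11}$$
where $\operatorname{sign}(0)=0$. The next result is proved in Appendix C.

**Theorem 4.** *Suppose that $\|F\|\le1$. Then (11) converges to a direction $d$ that is admissible for $r$, and $\|u^j-d\|\le2\rho^j\|r\|$. The limit is zero only if every admissible direction for $r$ is zero.*

The residual map is 2-Lipschitz, so using $u^j$ in place of $d$ in a step of length $\alpha$ changes the residual by at most $4\alpha\rho^j\|r\|$. The number of evaluations needed for a given error thus grows only logarithmically with $\alpha$. We do not analyze the full method with inexact directions.

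## 6 Examples

Both examples use $h=0$, $\bar\alpha=\frac12$ and $\phi_1(t)=\min\{t+1,L\}$, and both have a fixed point. The first entry of the residual is $\min\{1,L-x_1\}$. It equals one until $x_1$ exceeds $L-1$.

### 6.1 The residual test can reject every long step

Let $n=2$ and $F=I$. Fix $\epsilon\in(0,1)$ in (2), and let $\beta=\sqrt\epsilon$, $L\ge8/\beta$ and $\mu=8/(\beta L)$. Take $\phi_2(t)=(1-\mu)t$, and start with $x_1=0$ and $r_2=\beta$.

After $k\le1/\mu$ nominal steps, we have $x_1\le L/16$ and $\beta/2\le r_2\le\beta$. Since $(1-\epsilon)\sqrt{1+\epsilon}<1$, a step that passes (2) must give a residual of norm below one. The first entry forces $\alpha\ge L/2$. The second entry then has magnitude at least $(\mu L/2-1)\beta/2>1$. So every long step is rejected during the first $\sqrt\epsilon L/8$ iterations, and the residual norm stays above one.

Here $-I$ is the only regular sign matrix and $\rho=0$. One iteration of (6) solves the problem.

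### 6.2 No step lengths along the residual give a uniform rate

Let $n=3$ and $F=\operatorname{diag}(1,R)$, where $R$ is the plane rotation by $\pi/2$. Let $\phi_2$ and $\phi_3$ be the identity and $x^0=(0,1,0)$, so that $\|r^0\|=\sqrt3$. Consider $k\ge1$ steps $x^{j+1}=x^j+\alpha_jr^j$ with arbitrary real $\alpha_j$.

Step $j$ multiplies the norm of the last two residual entries by
$$\sqrt{(1-\alpha_j)^2+\alpha_j^2}\ge\max\{|\alpha_j|,2^{-1/2}\}.$$
If $\|r^k\|<1$, then $x_1$ has passed $L-1$, so some $\alpha_j$ exceeds $(L-1)/k$. This gives $\|r^k\|\ge2^{1-k/2}(L-1)/k$, which is a contradiction when $L\ge1+k2^{k/2}$.

So for every $k$ there is an $L$ for which all choices of step lengths leave $\|r^k\|\ge1$. In contrast, $\rho=2^{-1/2}$ here, and (6) gives $\|r^k\|\le\sqrt3\cdot2^{-k/2}$ for every $L$.

## References

[1] P. Giselsson, M. Fält, and S. Boyd. Line search for averaged operator iteration. arXiv:1603.06772, 2016.

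[2] M. Fält and P. Giselsson. Line search for generalized alternating projections. arXiv:1609.05920, 2016.

[3] A. Themelis and P. Patrinos. SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. arXiv:1609.06955, 2016.

[4] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, 46, 1993.

[5] D. Boley. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. *SIAM Journal on Optimization*, 23, 2013.

[6] D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 201, 2023.

[7] J. Park and E. K. Ryu. Accelerated infeasibility detection of constrained optimization and fixed-point iterations. In *ICML*, 2023.

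[8] O. Hinder. Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. arXiv:2309.03988, 2023.

[9] R. Cole, C. Hertrich, Y. Tao, and L. A. Végh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959, 2023.

[10] S. Fujishige, T. Kitahara, and L. A. Végh. An update-and-stabilize framework for the minimum-norm-point problem. In *IPCO*, 2023.

[11] G. J. Minty. Monotone networks. *Proceedings of the Royal Society A*, 257, 1960.

[12] R. T. Rockafellar. *Network Flows and Monotropic Optimization*. Wiley, 1984.

[13] A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by canceling negative cycles. *Journal of the ACM*, 36, 1989.

[14] A. V. Karzanov and S. T. McCormick. Polynomial methods for separable convex optimization in unimodular linear spaces with applications. *SIAM Journal on Computing*, 26, 1997.

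[15] F. Ekbatani, B. Natura, and L. A. Végh. Circuit imbalance measures and linear programming. In *Surveys in Combinatorics*, 2022.

[16] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34, 1986.

[17] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74, 1996.

[18] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. Preprint, arXiv:2612.15390, 2026.

[19] A. Pazy. Asymptotic behavior of contractions in Hilbert space. *Israel Journal of Mathematics*, 9, 1971.

[20] P. Wolfe. Finding the nearest point in a polytope. *Mathematical Programming*, 11, 1976.

[21] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

[22] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, Kluwer, 1998.

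## A Proofs to results in Section 2

### A.1 Proof to Lemma 1

Let $y=Fx+h$. Then
$$r_i(x+\alpha d)=\phi_i(y_i+\alpha(Fd)_i)-x_i-\alpha d_i.$$
The first term is Lipschitz in $\alpha$ with constant $|(Fd)_i|=|d_i|$. This proves (i).

The matrix $I-F^TF$ is positive semidefinite and $\|Fd\|=\|d\|$. Hence
$$F^TFd=d. \tag{12}$$
It follows that $d^Tz=(Fd)^TFz$ for every $z$, and so
$$d^Tr(z)=h^TFd+\sum_i\psi_i\big((Fz+h)_i\big),\qquad\psi_i(t)=d_i\phi_i(t)-(Fd)_it.$$
The function $\psi_i$ is nonincreasing if $(Fd)_i>0$, nondecreasing if $(Fd)_i<0$, and zero otherwise. In each case, $\psi_i(y_i+\alpha(Fd)_i)\le\psi_i((Fz+h)_i)$ for large $\alpha$. Summing over $i$ proves (ii). ∎

### A.2 Proof to Lemma 2

For a sign matrix $\Sigma$, define $p_\Sigma(u)\ge0$ by
$$p_\Sigma(u)^2=\|u\|^2-\|T_\Sigma u\|^2=\bar\alpha(\|u\|^2-\|Fu\|^2)+\bar\alpha(1-\bar\alpha)\|\Sigma u-Fu\|^2. \tag{13}$$
This is a positive semidefinite quadratic form, so $p_\Sigma$ is a seminorm. Its null space is $\ker(\Sigma-F)$. In particular, $\Sigma$ is regular exactly when $\|T_\Sigma\|<1$.

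We first show that independent columns can be completed to a regular sign matrix.

**Lemma 3.** *Suppose that the columns of $\Sigma-F$ indexed by $B$ are linearly independent. Then some regular sign matrix agrees with $\Sigma$ on $B$.*

*Proof.* Let $D$ be the diagonal matrix that equals $\Sigma$ on $B$ and is zero elsewhere. Suppose that $w=DFw$. Then $w$ is supported on $B$, and
$$\|w\|=\|(Fw)_B\|\le\|Fw\|\le\|w\|.$$
So $Fw$ vanishes outside $B$, and $Fw=\Sigma w$. Independence of the columns gives $w=0$. Hence $\det(I-DF)\ne0$.

This determinant is affine in each diagonal entry of $D$. It is therefore the average of $\det(I-\Sigma'F)$ over the sign matrices $\Sigma'$ that agree with $\Sigma$ on $B$. One of these determinants is nonzero, and that $\Sigma'$ is regular. ∎

The case $B=\emptyset$ shows that a regular sign matrix exists. So $\rho$ is well defined and $\rho<1$.

We now prove Lemma 2. Throughout the filter, $u$ conforms to $r$. A pass with $t<1$ makes the support of $u$ smaller, so there are at most $n+1$ passes. The last pass gives $Fd=\Sigma d$, so $d$ is admissible. Each pass replaces $u$ by a convex combination of $u$ and a projection of $u$, so $\|d\|\le\|r\|$.

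It remains to bound $\|r-d\|$, which is an estimate of Hoffman's type [21]. Consider one pass. Choose $u'$ with $(\Sigma-F)u'=(\Sigma-F)u$, supported on a subset $B$ of the support of $u$ that indexes independent columns of $\Sigma-F$. Then $u-u'$ lies in the subspace in step 2, so $\|u-w\|\le\|u'\|$. Let $\Sigma'$ be given by Lemma 3. Since $u-u'\in\ker(\Sigma-F)$ and $\Sigma u'=\Sigma'u'$,
$$p_\Sigma(u)=p_\Sigma(u')=p_{\Sigma'}(u')\ge\sqrt{1-\rho^2}\,\|u'\|\ge\sqrt{1-\rho^2}\,\|u-w\|.$$
The pass moves $u$ by the distance $t\|u-w\|$. It lowers $p_\Sigma(u)$ by exactly $t\,p_\Sigma(u)$, because $w\in\ker(\Sigma-F)$. Summing over the passes gives
$$\sqrt{1-\rho^2}\,\|r-d\|\le p_\Sigma(r).$$
By the choice of $\Sigma$ in step 1, $|T_\Sigma r|=(1-\bar\alpha)|r|+\bar\alpha|Fr|$. Together with (13), this proves (5). ∎

### A.3 Proofs to Theorems 1 and 2

**The sweep.** By Lemma 1(i), no move increases any $|r_i|$ or reverses its sign. An entry that is zero stays zero. So there are at most $n$ moves of type (a).

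Suppose that $z$ is a fixed point and $d\ne0$. Lemma 1(ii) gives $d^Tr(x+\alpha d)\le0$ for large $\alpha$, so case (a) applies. The sweep therefore makes at most $n$ moves and ends with $d=0$.

In general, the step in case (b) exists if $\delta>0$. It also exists if $\delta=0$ and $S_2$ is piecewise linear, since a bounded function on a half-line with finitely many linear pieces is eventually constant.

Let $d$ and $d'$ be two directions in the same sweep. Both conform to the residual at its start, so (12) gives
$$(Fd)^TFd'=d^Td'=|d|^T|d'|=|Fd|^T|Fd'|.$$
Hence $(Fd)_i(Fd')_i\ge0$ for all $i$. So the pair $(x_i,y_i)$ moves along a single half-line throughout the sweep. The limit of $r_i$ along a search ray with $d_i\ne0$ is then the same for all such rays, and $r_i$ moves monotonically toward it. A move of type (b) with $\alpha>0$ brings at least one more entry within $\delta$ of its limit. So there are at most $n$ such moves, and at most $2n$ moves in total.

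**The nominal step.** Let $r=r(\tilde x^k)$ and $y=F\tilde x^k+h$, and let $d$ be the last filter output of the sweep. Then
$$r_i^{k+1}=(1-\bar\alpha)r_i+\phi_i(y_i+\bar\alpha(Fr)_i)-\phi_i(y_i),$$
so $|r^{k+1}|\le(1-\bar\alpha)|r|+\bar\alpha|Fr|$ entrywise. Lemma 2 gives
$$\|r^{k+1}\|^2\le\|r\|^2-(1-\rho^2)\|r-d\|^2. \tag{14}$$
In particular, $\|r^{k+1}\|\le\|r\|\le\|r^k\|$. If a fixed point exists, then $d=0$, and (14) proves Theorem 1.

**The general case.** The sweep ended in case (b) with $\alpha=0$, so $\|r-r^\infty\|_\infty\le\delta_k$. Lemma 1(ii) gives $d^Tr^\infty\le d^Tr(z)\le\|d\|\|r(z)\|$ for every $z$, and hence $d^Tr^\infty\le c\|d\|$. Since $\|d\|_1\le\sqrt n\|r\|\le\sqrt n\|r^0\|$, we obtain
$$d^Tr\le c\|d\|+\sqrt n\,\delta_k\|r^0\|.$$
Using $\|d\|^2-2c\|d\|\ge-c^2$, this yields
$$\|r-d\|^2\ge\|r\|^2-c^2-2\sqrt n\,\delta_k\|r^0\|.$$
Inserting this in (14) and using $\|r\|\le\|r^k\|$ proves (7).

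Let $\Delta_k=\|r^k\|^2-c^2$. The vector $v$ is the projection of the origin onto a closed convex set that contains $r^k$. Hence $\|r^k-v\|^2\le\Delta_k$. If all $\delta_k=0$, then (7) gives $\Delta_k\le\rho^{2k}\|r^0\|^2$.

For the other choice of tolerances, let $\theta=\max\{\rho,2^{-1/2}\}$. Then (7) gives
$$\Delta_k\le\theta^{2k}\|r^0\|^2\Big(1+\sum_{j\ge0}\tfrac12\,4^{-j}\theta^{-2(j+1)}\Big)\le3\,\theta^{2k}\|r^0\|^2.$$
This proves Theorem 2. ∎

### A.4 Proof to Theorem 3

Here $x^k$ denotes the point reached after the face searches. Along a face search, the residual equals $r(x)-\alpha(I-DF)d$. Its norm is convex in $\alpha$ and minimal at $\alpha=1$, so it does not increase. By (7),
$$\Delta_{k+1}\le\rho^2\Delta_k.$$
We show that these numbers cannot be halved many times without becoming zero.

**The residual after the face searches.** Collect $h$, the breakpoints and the intercepts of all pieces in a vector $\xi\in\mathbb R^{2N}$. Take $D$ and $J$ from the last face search. Let $\eta$ contain the intercepts of the chosen pieces and $\beta_J$ the active breakpoints, and let $F_J$ be the rows of $F$ indexed by $J$. By the optimality conditions for (8), the final point $x$ and its residual $r$ satisfy, for some multiplier $\mu$,
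$$r+(I-DF)x=Dh+\eta,\qquad F_Jx=\beta_J-h_J,\qquad(I-DF)^Tr+F_J^T\mu=0. \tag{15}$$

All solutions of (15) have the same $r$. Indeed, a solution of the homogeneous system satisfies
$$\|r\|^2=-x^T(I-DF)^Tr=x^TF_J^T\mu=0.$$

The system has at most $3n$ unknowns. After multiplication by $\nu^2$, the coefficients of the unknowns and of $\xi$ are integers of magnitude at most $2\nu^2$. Apply Cramer's rule to a nonsingular square subsystem of maximal size, with the remaining unknowns set to zero. This gives $r=G\xi/\tau$, where $\tau\ne0$ and the entries of $G$ are integers of magnitude at most
$$U=(6n\nu^2)^{3n}.$$

The range of the residual map is a finite union of polyhedra, so the infimum $c$ is attained. Face searches from a minimizer end at a minimizer. Hence $v$ has a representation of the same form.

Let $\zeta\in\mathbb R^p$, with $p=4N^2$, list the products $\xi_i\xi_j$. For $k\ge1$, we can now write
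$$\Delta_k=a_k^T\zeta/b_k,$$
where $a_k$ and $b_k$ are integral, $\|a_k\|_\infty\le2nU^4$ and $1\le b_k\le U^4$.

**Counting the halvings.** We use an argument of Goemans; see [22]. Let $s=\lceil1/(1-\rho)\rceil$, so that $\rho^{2s}\le\frac12$. Suppose that $\Delta_{Ks}>0$ for some $K\ge1$. Then $z=\zeta/\Delta_{Ks}$ satisfies
$$b_{(j+1)s}\,a_{js}^Tz\ge2\,b_{js}\,a_{(j+1)s}^Tz\quad(1\le j<K),\qquad a_{Ks}^Tz=b_{Ks}.$$
These conditions define a nonempty polyhedron with integer data of magnitude at most $V=6nU^8$.

A minimal face of this polyhedron is the solution set of a subsystem taken with equality. By Cramer's rule, it contains a point $z$ with $\|z\|_\infty\le(pV)^p$. For this point,
$$2^{K-1}\le a_s^Tz/b_s\le(pV)^{p+1}.$$
Hence
$$K\le1+(p+1)\log_2(pV)=O(nN^2\log(2N\nu)).$$
For the first integer $K$ above this bound, $\Delta_{Ks}=0$ and so $r^{Ks}=v$. ∎

## B Proofs to results in Section 4

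Let $\Sigma$ be regular and $B=\{i:\Sigma_{ii}=1\}$. Write $u=u_++u_-$, with $u_+$ supported on $B$ and $u_-$ on its complement. By (13), it suffices to bound $p_\Sigma(u)^2/\|u\|^2$ from below.

### B.1 Proof to (9)

Let $H=\gamma P$, so that $0\preceq H\preceq I$. The submatrix $H_{BB}$ is nonsingular. Otherwise some $w\ne0$ supported on $B$ would satisfy $Hw=0$, and then $Fw=w=\Sigma w$.

Let $a=(u^THu)^{1/2}$ and $b=\|\Sigma u-Fu\|=\|Hu-2u_-\|$. Since $\|Hu\|\le a$, we have $\|u\|^2-\|Fu\|^2\ge a^2$, and so
$$p_\Sigma(u)^2\ge\tfrac12a^2+\tfrac14b^2.$$
Also $\|u_-\|\le(a+b)/2$, and
$$\sqrt{\gamma\lambda}\,\|u_+\|\le(u_+^THu_+)^{1/2}\le a+\|u_-\|\le(3a+b)/2.$$
Since $\gamma\lambda\le1$,
$$\gamma\lambda\|u\|^2\le\tfrac14\big((3a+b)^2+(a+b)^2\big)\le\tfrac14(14a^2+6b^2)\le7\,p_\Sigma(u)^2.\qquad∎$$

### B.2 Proof to (10)

Here $F$ is orthogonal and $\Sigma u-Fu=2(I-\Pi)u_+-2\Pi u_-$. Hence
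$$p_\Sigma(u)^2=4\bar\alpha(1-\bar\alpha)\big(\|(I-\Pi)u_+\|^2+\|\Pi u_-\|^2\big).$$
By regularity, $I-\Pi$ is injective on vectors supported on $B$, and $\Pi$ is injective on vectors supported off $B$. The first fact makes the columns of $A_B$ independent, and the second gives $n-|B|\le n-m$. So $B$ is a basis.

Order the coordinates so that $A_B^{-1}A=[\,I\ \ W\,]$. The rows of this matrix are orthogonal to $\ker A$, and the rows of $[\,-W^T\ \ I\,]$ lie in $\ker A$. Therefore
$$\|u_+\|=\big\|[\,I\ \ W\,](I-\Pi)u_+\big\|,\qquad\|u_-\|=\big\|[\,-W^T\ \ I\,]\,\Pi u_-\big\|.$$
Both matrices have norm $(1+\|W\|^2)^{1/2}\le\bar\chi$. So $p_\Sigma(u)^2\ge4\bar\alpha(1-\bar\alpha)\|u\|^2/\bar\chi^2$. ∎

## C Proof to Theorem 4

Let $K$ be the set of directions that are admissible for $r$. It is closed and contains zero. Every $u^j$ conforms to $r$, so the filter output for $u^j$ lies in $K$. Lemma 2, applied to $u^j$, gives
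$$\|u^{j+1}\|^2\le\|u^j\|^2-(1-\rho^2)\operatorname{dist}(u^j,K)^2.$$
For $w\in K$, equation (12) gives $|Fw|^T|Fu^j|\ge(Fw)^TFu^j=w^Tu^j$. Hence
$$w^Tu^{j+1}=(1-\bar\alpha)w^Tu^j+\bar\alpha|Fw|^T|Fu^j|\ge w^Tu^j. \tag{16}$$
The two inequalities imply
$$\|u^{j+1}-w\|^2\le\|u^j-w\|^2-(1-\rho^2)\operatorname{dist}(u^j,K)^2$$
for all $w\in K$.

Take $w$ to be a point of $K$ nearest to $u^j$. This shows that $\operatorname{dist}(u^{j+1},K)\le\rho\operatorname{dist}(u^j,K)$, and that for all $l\ge j$,
$$\|u^l-u^j\|\le2\operatorname{dist}(u^j,K)\le2\rho^j\|r\|.$$
So $u^j$ converges to some $d\in K$ at the stated rate. If $K$ contains some $w\ne0$, then (16) gives $w^Td\ge w^Tr>0$, so $d\ne0$. ∎
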